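# The Memory of Wasserstein Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time series of probability distributions can be modeled by a linear autoregression with i.i.d. innovations in a tangent space of the Wasserstein space. The solution must stay in the image of the log map, and we ask how much serial dependence this requirement permits. For distributions on $[0,1]^p$ whose Fréchet mean has a positive density with a given upper bound, we determine the largest variance that the average of a Lipschitz statistic over $n$ consecutive times can have. Its exact order is $n^{-1}$ for $p\le2$, $n^{-1}(\log\log n)^{1/3}$ for $p=3$, $n^{-1}(\log n)^{1/2}$ for $p=4$, and $n^{-1/2-2/p}$ for $p\ge5$. The proof rests on a sharp summability inequality for optimal transport maps. For $p=1$, every such autoregression is a barycenter of independent random distributions with nonrandom weights. This gives Hoeffding's inequality with the constant of the independent case, and an improved rate for estimating the autoregression operator.

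## 1 Introduction

Distributions that are recorded over time, such as those of ages at death or of house prices, tend to change slowly. A model for such data should therefore be judged in part by the persistence it can produce. A Gaussian autoregression on the real line has no limit in this respect: near a unit root, a long stretch of data says little more about the mean than one observation does.

Chen, Lin and Müller (2023), hereafter CLM, proposed to map the distributions to the tangent space at their Fréchet mean and to impose there a functional autoregression with i.i.d. innovations. Zhang, Kokoszka and Petersen (2022) independently studied scalar coefficients and higher orders. Both papers require the solution, plus the identity, to be an optimal transport map. Both show that this can be arranged by making the derivatives of the innovations small relative to the coefficients. It does not seem to have been asked what the requirement *implies* about dependence.

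Our goal is to find out how slowly time averages can converge in this model. Let $V_p(n)$ be the supremum of $\operatorname{var}\{n^{-1}\sum_{i=1}^n f(\mu_i)\}$ over all Wasserstein autoregressions $\{\mu_i\}$ on $[0,1]^p$, as defined in Section 2, and all statistics $f$ that are 1-Lipschitz for the Wasserstein distance. The operator may be arbitrarily close to a unit root. Our main result is that $V_p(n)$ has the exact order

$$
v_p(n)=\begin{cases}
n^{-1}, & p=1,2,\\
n^{-1}(\log\log n)^{1/3}, & p=3,\\
n^{-1}(\log n)^{1/2}, & p=4,\\
n^{-1/2-2/p}, & p\ge5.
\end{cases}\tag{1}
$$

The upper bounds hold for all linear processes in the tangent space. In particular, no choice of filter, fractional ones included, gives a Hurst exponent above $1/2$ in dimension four or less.

The available theory for dependent functional data assumes that the influence of past innovations is summable, and its constants depend on the sum (Bosq 2000; Rio 2000; Wu 2005). Here the degree of summability is derived from the geometry. Long-range dependence of object-valued series has recently been studied by Seo, Xu and Shang (2026), and (1) shows how much of it a tangent linear model can generate. The autoregressions of Zhu and Müller (2023) and Ghodrati and Panaretos (2024) compose transport maps instead of adding them and are not covered.

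We use several known ideas. These are the martingale projections of Hannan (1973) and Wu (2005), the smoothing of Lasry and Lions (1986), and the Alexandrov–Bakelman–Pucci method of touching by paraboloids (see Savin 2007). The lower bounds start from the classical example of a nonconvex Lipschitz function of $N$ random signs with fluctuations of order $N^{1/4}$ (Ledoux and Talagrand 1991, Chapter 1).

Section 2 defines the model. Sections 3 and 4 treat univariate and multivariate distributions, and Section 5 constructs the least favorable processes. Proofs are in the Supplement.

## 2 Methodology

### 2.1 Log Image of the Wasserstein Space

Let $D=[0,1]^p$, and let $\mathcal W$ be the space of probability measures on $D$ with the $\mathcal L^2$-Wasserstein distance $d_W$. We fix $R\ge1$ and consider reference measures $\mu_\oplus\in\mathcal W$ that satisfy

**(A1)** If $p=1$, then $\mu_\oplus$ is atomless. If $p\ge2$, then $\mu_\oplus$ has a density that is positive almost everywhere on $D$ and bounded by $R$.

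Write $\mathcal L^2=\mathcal L^2(\mu_\oplus;\mathbb R^p)$, with norm $\|\cdot\|$. Let $\operatorname{Log}\nu+\mathrm{id}$ be the optimal transport map from $\mu_\oplus$ to $\nu$, and let $\operatorname{Exp}g=(g+\mathrm{id})\#\mu_\oplus$. Then $d_W(\operatorname{Exp}g,\operatorname{Exp}g')\le\|g-g'\|$.

The log image $\mathcal K=\operatorname{Log}\mathcal W$ consists of those $g$ for which $g+\mathrm{id}$ is a $D$-valued gradient of a convex function (Brenier 1991). It is convex, contains $0$, and has diameter at most $\sqrt p$. It is closed, because optimality of $g+\mathrm{id}$ means that $\|g\|=d_W(\mu_\oplus,\operatorname{Exp}g)$. The tangent space $T$ is its closed linear span.

### 2.2 Autoregressions and Linear Processes

Let $\{\varepsilon_i\}_{i\in\mathbb Z}$ be i.i.d., centered and square integrable in $T$. Let $\Psi_r$ be bounded operators on $T$ such that

$$X_i=\sum_{r\ge0}\Psi_r\varepsilon_{i-r}\tag{2}$$

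converges in mean square. We assume

**(A2)** With probability 1, $X_0\in\mathcal K$.

Under (A1) and (A2), we call $\mu_i=\operatorname{Exp}X_i$ a *Wasserstein linear process*. It is a *Wasserstein autoregression* if $\Psi_r=\Gamma^r$ for a Hilbert–Schmidt operator $\Gamma$ with $\|\Gamma^q\|<1$ for some $q$. In that case

$$\operatorname{Log}\mu_{i+1}=\Gamma(\operatorname{Log}\mu_i)+\varepsilon_{i+1}.\tag{3}$$

For $p=1$ this is the model in Section 4 of CLM on a compact interval. For $p\ge2$ it is the same model with the log maps of their Section S.7.

Since $\mathbb EX_i=0$, the measure $\mu_\oplus$ is a Fréchet mean of $\mu_i$. For $p\ge2$ this follows from Kantorovich duality, because the convex potentials average to $|x|^2/2$ on $D$ up to a constant.

Let $K_r$ be the support of the law of $\Psi_r\varepsilon_0$. We measure the influence of one lag $r$, and of a set $S$ of lags, by

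$$a_r=\operatorname{diam}K_r,\qquad \Delta(S)=\sup_{F\subset S\text{ finite}}\operatorname{diam}\sum_{r\in F}K_r .$$

We write $\bar f_n=n^{-1}\sum_{i=1}^nf(\mu_i)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and $R$.

## 3 Univariate Distributions

### 3.1 Barycentric Representation

Let $p=1$, and let $\mathcal Q$ be the set of quantile functions of measures on $[0,1]$. Denote those of $\mu_i$ and $\mu_\oplus$ by $Q_i$ and $Q_\oplus$.

The ranges of independent real summands add, so a bounded scalar linear process has summable influences. In a Hilbert space, boundedness gives only square summability. Monotonicity restores the scalar conclusion in a strong form.

**Theorem 1.** *For every Wasserstein linear process with $p=1$, there are nonrandom weights $w_0,w_1,\ldots,w_\infty\ge0$ with sum 1, measurable $\mathcal Q$-valued maps $G_r$, and a nonrandom $G_\infty\in\mathcal Q$ such that, with probability 1,*

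$$Q_i=w_\infty G_\infty+\sum_{r\ge0}w_rG_r(\varepsilon_{i-r}).\tag{4}$$

*Moreover $a_r\le w_r$, so that $\sum_ra_r\le1$.*

Thus $\mu_i$ is a weighted barycenter of independent random distributions. This parallels the classical fact that the Minkowski summands of a simplex are its homothets.

Let $\tilde\mu_\oplus$ be the empirical Fréchet mean of $\mu_1,\ldots,\mu_n$.

**Corollary 1.** *Consider any Wasserstein linear process with $p=1$.*

*(i) If $\Phi:\mathcal W^n\to\mathbb R$ is $c_i$-Lipschitz in its $i$th argument and $Y=\Phi(\mu_1,\ldots,\mu_n)$, then for all $t>0$,*

$$\mathbb P(Y-\mathbb EY\ge t)\le\exp\Big(-2t^2\Big/\sum_{i=1}^nc_i^2\Big).$$

*(ii) For all $n$,*

$$\mathbb E\,d_W^2(\tilde\mu_\oplus,\mu_\oplus)\le\frac1n\int x(1-x)\,d\mu_\oplus(x),$$

*and for every $\mu_\oplus$ equality is attained by an i.i.d. sequence.*

Independent sampling is therefore least favorable for estimating the mean. By (i) with $c_i=1/n$ and (ii), the Wasserstein ball around $\tilde\mu_\oplus$ of radius $\{1+\sqrt{2\log(1/\alpha)}\}/(2\sqrt n)$ covers $\mu_\oplus$ with probability at least $1-\alpha$. No long-run covariance has to be estimated.

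Both the bounded domain and the independence of the innovations are needed. On $\mathbb R$, a location family carries any scalar autoregression. On $[0,1]$, a Markov chain that rarely switches between two distributions satisfies (3) with martingale difference innovations and can be arbitrarily persistent.

### 3.2 Autoregression Operator Estimation

Composition with the quantile function of the base point identifies the tangent spaces with $\mathcal L^2(0,1)$, in agreement with the parallel transport of CLM. Then $X_i=Q_i-Q_\oplus$.

Let $\lambda_j$ and $\phi_j$ be the positive eigenvalues and the eigenfunctions of $\mathcal C_0=\mathbb E(X_0\otimes X_0)$, where $(g\otimes h)x=\langle h,x\rangle g$. Given $M>1$, $\theta>0$ and $\rho>\theta+1$, let $\mathscr G$ be the class of univariate Wasserstein autoregressions such that

**(A3)** $\lambda_j-\lambda_{j+1}\ge M^{-1}j^{-\theta-1}$ and $\|\Gamma\phi_j\|\le Mj^{-\rho}$ for all $j\ge1$, and $\Gamma$ vanishes on the null space of $\mathcal C_0$.

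This is implied by conditions (B5) and (B6) of CLM. With $\bar Q=n^{-1}\sum_{i=1}^nQ_i$, put

$$\tilde{\mathcal C}_h=\frac1{n-h}\sum_{i=1}^{n-h}(Q_{i+h}-\bar Q)\otimes(Q_i-\bar Q),\qquad h=0,1.$$

Let $\tilde\lambda_j$ and $\tilde\phi_j$ be the ordered eigenvalues and the eigenfunctions of $\tilde{\mathcal C}_0$. Following Imaizumi and Kato (2018), we truncate on the predictor side only:

$$\check\Gamma=\tilde{\mathcal C}_1\tilde{\mathcal C}^\dagger,\qquad \tilde{\mathcal C}^\dagger=\sum_{j\le J,\ \tilde\lambda_j>0}\tilde\lambda_j^{-1}\tilde\phi_j\otimes\tilde\phi_j,\qquad J=\lceil n^{1/(\theta+2\rho)}\rceil .$$

**Theorem 2.** *Uniformly over $\mathscr G$,*

$$\|\check\Gamma-\Gamma\|_{\rm HS}^2=O_p\big(n^{-(2\rho-1)/(\theta+2\rho)}\big).$$

This is the rate known for independent data (Hall and Horowitz 2007). The rate in Theorem 3 of CLM is at best $n^{-(2\rho-1)/(2\theta+2\rho)}$, a loss that they attribute to serial dependence. The class $\mathscr G$ imposes no common rate of decay on $\|\Gamma^r\|$; the uniformity comes from Theorem 1.

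## 4 Multivariate Distributions

### 4.1 A Summability Inequality for Transport Maps

For $p\ge2$ put

$$s=\frac{2p}{p+2},\qquad\text{so that}\qquad\frac1s=\frac12+\frac1p .$$

**Theorem 3.** *Let $p\ge2$ and assume (A1). If $g_0+\sum_{k=1}^N\sigma_kg_k\in\mathcal K$ for all $\sigma\in\{-1,1\}^N$, then*

$$\sum_{k=1}^N\|g_k\|^s\le C_pR^{s/2},$$

*where $C_p$ depends only on $p$. Consequently, for every Wasserstein linear process and all disjoint sets of lags $S_1,S_2,\ldots$,*

$$\sum_k\Delta(S_k)^s\le C.\tag{5}$$

No smoothness of the transport maps is assumed. Proposition 1 below shows that $s$ cannot be lowered. For $p=2$, (5) gives $\sum_ra_r\le C$, and Corollary 1(i) remains true with a different constant in the exponent. For $p\ge3$ the influences need not be summable.

### 4.2 Asymptotic Theory

**Theorem 4.** *Let $p\ge1$ and $n\ge16$, and let $v_p(n)$ be given by (1).*

*(i) For every Wasserstein linear process and every 1-Lipschitz $f:\mathcal W\to\mathbb R$, we have $\operatorname{var}(\bar f_n)\le Cv_p(n)$.*

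*(ii) There are a Wasserstein autoregression and a 1-Lipschitz $f$ with $\operatorname{var}(\bar f_n)\ge cv_p(n)$. One can take $\mu_\oplus$ uniform, $\Gamma$ nilpotent of finite rank with $\|\Gamma\|\le\sqrt2$, and all $\mu_i$ with densities between $(2/3)^p$ and $2^p$.*

The operators in (ii) have spectral radius zero, so the spectrum does not govern the worst case. For $p\ge3$ they must depend on $n$. Indeed, Lemma S1(b) with $B=\Gamma$ gives, in every dimension,

$$\sum_ra_r\le\sqrt p\,\big(1+\sqrt{\pi/2}\,\|\Gamma\|_{\rm HS}\big),$$

so that a bound on the Hilbert–Schmidt norm restores the order $n^{-1}$. Among linear processes, slow convergence also occurs for a single process.

**Corollary 2.** *The sequence $n\operatorname{var}(\bar f_n)$ is bounded for every Wasserstein linear process and every Lipschitz $f$ if and only if $p\le2$. For $p\ge5$ there are one process and one 1-Lipschitz $f$ such that*

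$$\operatorname{var}(\bar f_n)\ge cn^{-1/2-2/p}(\log n)^{-2}\qquad\text{for all }n\ge16.$$

Define the Hurst exponent as $\limsup_n\log\operatorname{var}(n\bar f_n)/(2\log n)$. Its largest possible value is then $\max\{1/2,\ 3/4-1/p\}$.

## 5 Explicit Construction of Least Favorable Processes

In this section $\mu_\oplus$ is uniform on $D$. We first place a large box inside the log image. Perturbations by disjoint bumps are standard in optimal transport (Hütter and Rigollet 2021), and the distance comparison below is a known stability estimate (see Manole et al. 2024).

**Proposition 1.** *Let $p\ge2$. There is $c_0=c_0(p)>0$ with the following property. For any finite or countable family $\alpha_m>0$ with $\sum_m\alpha_m^s\le2$, there are orthonormal $e_m\in T$ such that*

$$\mathcal B=\Big\{c_0\sum_mx_me_m:\ |x_m|\le\alpha_m\Big\}\subset\mathcal K .$$

*For $g,g'\in\mathcal B$, the density of $\operatorname{Exp}g$ lies between $(2/3)^p$ and $2^p$, and $\|g-g'\|\le4\,d_W(\operatorname{Exp}g,\operatorname{Exp}g')$.*

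Now let $p\ge3$. Let $I$ be a finite or infinite interval of positive integers. Let $\beta_k>0$, $k\in I$, be non-increasing with $\sum_k\beta_k^s\le1$. We define integers $N_k$, linear injections $\Lambda_k:\mathbb R^{N_k}\to T$ and scales $\eta_k$ by

$$
\begin{aligned}
p=3:&\quad N_k=2^{2^k},&\Lambda_kz&=c_0\beta_kN_k^{-1}\sum_{r=0}^{N_k-1}z_r(e_k+e_{k,r}),&\eta_k&=\beta_kN_k^{-1/2},\\
p\ge4:&\quad N_k=4^k,&\Lambda_kz&=c_0\beta_kN_k^{-1/s}\sum_{r=0}^{N_k-1}z_re_{k,r},&\eta_k&=\beta_kN_k^{1/4-1/s}.
\end{aligned}
$$

The orthonormal vectors come from Proposition 1. For $p=3$ we give $e_k$ the half-width $\beta_k$ and $e_{k,r}$ the half-width $\beta_k/N_k$. For $p\ge4$ we give $e_{k,r}$ the half-width $\beta_kN_k^{-1/s}$. In both cases the $s$th powers of the half-widths sum to at most 2.

With i.i.d. symmetric signs $\xi_i$, set

$$X_i=\sum_{k\in I}\Lambda_k(\xi_i,\ldots,\xi_{i-N_k+1})\in\mathcal B,\qquad\varepsilon_i=\xi_i\sum_{k\in I}\Lambda_k(1,0,\ldots,0).$$

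Define $\Gamma\Lambda_kz=\Lambda_k(0,z_0,\ldots,z_{N_k-2})$, and let $\Gamma$ vanish on the orthogonal complement of the ranges of the $\Lambda_k$. The statistic is a multiple of

$$F(X_i)=\sum_{k\in I}\eta_k\sin\big(Z_{k,i}/\sqrt{N_k}\big),\qquad Z_{k,i}=\sum_{r=0}^{N_k-1}\xi_{i-r}.\tag{6}$$

Each summand in (6) has Lipschitz constant of order one. So does their sum, because the summands vary on different scales. This is the source of the logarithmic factors in (1).

**Proposition 2.** *The sequence $\mu_i=\operatorname{Exp}X_i$ is a Wasserstein linear process with $\Psi_r=\Gamma^r$ and $\|\Gamma\|\le\sqrt2$. If $I$ is finite, $\Gamma$ is nilpotent of finite rank. There is a 1-Lipschitz $f$ such that, for all $n\ge16$,*

$$\operatorname{var}(\bar f_n)\ge\frac cn\Big(\sum_{k\in I,\ N_k\le n/2}\beta_kN_k^{\max\{1/4-1/p,\,0\}}\Big)^2.\tag{7}$$

---

# Supplement to "The Memory of Wasserstein Autoregressions"

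## S.1 Proofs and Ancillary Results

### S.1.1 Properties of Wasserstein Linear Processes

Part (b) of the first lemma is the usual Gaussian proof that Hilbert–Schmidt operators are absolutely summing (Pełczyński 1967).

**Lemma S1.** *(a) For every finite set $F$ of lags, $\sum_{r\in F}K_r\subset\mathcal K$. In particular, $\Delta(S)\le\sqrt p$ for all $S$.*

*(b) For every Hilbert–Schmidt operator $B$,*

$$\sum_{r\in S}\operatorname{diam}(BK_r)\le\sqrt{\pi/2}\,\|B\|_{\rm HS}\,\Delta(S).$$

*Proof.* (a) The sum $\sum_{r\in F}\Psi_r\varepsilon_{-r}$ is the conditional expectation of $X_0$ given $\{\varepsilon_{-r}:r\in F\}$. It therefore lies almost surely in the closed convex set $\mathcal K$. By independence, the joint support of its terms is $\prod_{r\in F}K_r$.

(b) Let $\zeta$ be a centered Gaussian element with covariance $B^*B$. Take $F\subset S$ finite and $v_r\in K_r-K_r$. These sets are symmetric, so $\sum_{r\in F}|\langle\zeta,v_r\rangle|\le\|\zeta\|\Delta(S)$. Take expectations, using $\mathbb E|\langle\zeta,v_r\rangle|=\sqrt{2/\pi}\,\|Bv_r\|$ and $\mathbb E\|\zeta\|\le\|B\|_{\rm HS}$. ∎

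Let $\mathcal F_j=\sigma(\varepsilon_i:i\le j)$ and $P_j=\mathbb E(\cdot\mid\mathcal F_j)-\mathbb E(\cdot\mid\mathcal F_{j-1})$. For a bounded measurable map $h$ from $\mathcal K$ to a separable Hilbert space, put

$$\omega_r(h)=\{\mathbb E\|P_{-r}h(X_0)\|^2\}^{1/2}.$$

The projections are orthogonal and $\bigcap_j\mathcal F_j$ is trivial, so $\sum_r\omega_r(h)^2=\mathbb E\|h(X_0)-\mathbb Eh(X_0)\|^2$.

Let $X'$ be obtained from $X_0$ by replacing $\varepsilon_{-r}$ with an independent copy. Then $P_{-r}h(X_0)=\mathbb E\{h(X_0)-h(X')\mid\mathcal F_{-r}\}$, whence

$$\omega_r(h)^2\le\mathbb E\|h(X_0)-h(X')\|^2.\tag{S.1}$$

In particular $\omega_r(h)\le\operatorname{Lip}(h)\,a_r$. Sequences indexed by lags are set to zero at negative lags.

**Lemma S2.** *(a) If $\omega_r(h)\le b_r+b_r'$ for nonnegative sequences $b$ and $b'$, then*

$$\Big\{\mathbb E\Big\|\frac1{\sqrt n}\sum_{i=1}^n\big(h(X_i)-\mathbb Eh(X_i)\big)\Big\|^2\Big\}^{1/2}\le\|b\|_{\ell^1}+\sqrt n\,\|b'\|_{\ell^2}.$$

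*(b) If $\sum_ra_r\le A<\infty$, then $Y$ in Corollary 1(i) satisfies $\mathbb P(Y-\mathbb EY\ge t)\le\exp\{-2t^2/(A^2\sum_ic_i^2)\}$, for any $p$.*

*Proof.* (a) By orthogonality and stationarity, the centered sum has second moment at most $\sum_j\{\sum_{i=1}^n\omega_{i-j}(h)\}^2$. This is the squared $\ell^2$ norm of a convolution with an indicator whose $\ell^2$ and $\ell^1$ norms are $\sqrt n$ and $n$. Apply Young's inequality to $b$ and $b'$ separately.

(b) Centering gives $\|v\|\le a_r$ for $v\in K_r$. By Lemma S1(a), the series (2) then converges to a point of $\mathcal K$ whenever all innovations lie in the support of $\varepsilon_0$. Changing $\varepsilon_j$ within this support changes $Y$ by at most $\ell_j=\sum_ic_ia_{i-j}$. Given $\mathcal F_{j-1}$, the martingale difference $P_jY$ thus lies in an interval of length $\ell_j$.

Young's inequality gives $\sum_j\ell_j^2\le A^2\sum_ic_i^2$. Apply the Azuma–Hoeffding inequality (McDiarmid 1989) to $\sum_{j=-m}^nP_jY$ and let $m\to\infty$. ∎

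### S.1.2 Proofs for Section 3

*Proof of Theorem 1.* We work in $\mathcal L^2(0,1)$, where $\mathcal K=\mathcal Q-Q_\oplus$. Extend each element of $\mathcal Q$ by 0 to the left and by 1 to the right of $(0,1)$. Distributional differentiation is then an affine bijection from $\mathcal Q$ onto the probability measures on $[0,1]$. Each $v\in\mathcal K$, extended by zero, has a derivative $v'$ that is a signed measure of total mass zero.

Put $\lambda=Q_\oplus'$. Lemma S1(a) gives

$$\lambda+\sum_{r\in F}v_r'\ge0\qquad\text{for all finite }F\text{ and all }v_r\in K_r.\tag{S.2}$$

In particular, for $v\in K_r$ the negative part of $v'$ has a density $h_v\in[0,1]$ with respect to $\lambda$. Apply (S.2) to all subsets of $F$, pass to the densities of the absolutely continuous parts, and at each point choose the subset on which these densities are negative. This gives $\sum_{r\in F}h_{v_r}\le1$, $\lambda$-almost everywhere.

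Let $h_r$ be the essential supremum of the family $\{h_v:v\in K_r\}$. It is the supremum of a countable subfamily, so $\sum_rh_r\le1$, $\lambda$-almost everywhere. Define

$$w_r=\int h_r\,d\lambda,\qquad w_\infty=1-\sum_{r\ge0}w_r,\qquad A_r(t)=\int_{[0,t]}h_r\,d\lambda .$$

For $v\in K_r$, the measure $v'+h_r\lambda$ is nonnegative with mass $w_r$. Hence $K_r+A_r\subset w_r\mathcal Q$, which shows that $a_r\le w_r$. Likewise $Q_\oplus-\sum_rA_r\in w_\infty\mathcal Q$. The identity

$$Q_i=\Big(Q_\oplus-\sum_rA_r\Big)+\sum_r(\Psi_r\varepsilon_{i-r}+A_r)$$

is therefore of the form (4), where $G_r$ is arbitrary if $w_r=0$. ∎

*Proof of Corollary 1.* Part (i) is Lemma S2(b) with $A=1$.

For (ii), fix $t\in(0,1)$. By (4), $\sum_{i=1}^nQ_i(t)=nw_\infty G_\infty(t)+\sum_jY_j$. Here the $Y_j$ are independent with values in $[0,m_j]$, where $m_j=\sum_{i=1}^nw_{i-j}\le1$ and $\sum_jm_j=n(1-w_\infty)$. Write $\mathbb EY_j=m_jq_j$. Then

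$$\sum_j\operatorname{var}(Y_j)\le\sum_jm_j^2q_j(1-q_j)\le\sum_jm_jq_j(1-q_j)\le nQ_\oplus(t)\{1-Q_\oplus(t)\}.$$

The last step is Jensen's inequality for $x(1-x)$, with weights $m_j/n$ at $q_j$ and $w_\infty$ at $G_\infty(t)$. Integrating over $t$ gives the bound. Equality holds for $Q_i(t)=\mathbf 1\{U_i<Q_\oplus(t)\}$ with i.i.d. uniform $U_i$, which is the model with $\Gamma=0$. ∎

*Proof of Theorem 2.* Constants here depend on $(M,\theta,\rho)$, and all $O_p$ terms are uniform over $\mathscr G$. We have $\|X_i\|\le1$, $\|\varepsilon_i\|\le1$ and $\|\Gamma\|_{\rm HS}\le C$.

Let $\bar X=\bar Q-Q_\oplus$ and $\mathcal E=\tilde{\mathcal C}_0-\mathcal C_0$. Apply Theorem 1 and Lemma S2(a) to the maps $x\mapsto x$ and $x\mapsto x\otimes x$, which are Lipschitz on $\mathcal K$. This shows that $\|\bar X\|$ and $\|\mathcal E\|_{\rm HS}$ are $O_p(n^{-1/2})$. Expanding the centered products gives

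$$\tilde{\mathcal C}_1=\Gamma\tilde{\mathcal C}_0+U+\mathcal R,\qquad U=\frac1{n-1}\sum_{i<n}\varepsilon_{i+1}\otimes X_i,$$

where $\|\mathcal R\|_{\rm HS}\le C(\|\bar X\|^2+n^{-1})=O_p(n^{-1})$. The terms of $U$ are martingale differences, so $\mathbb E\|U\phi_j\|^2\le\lambda_j/(n-1)$ and $\mathbb E\|U\|^2_{\rm HS}\le1/(n-1)$.

By (A3), $\lambda_j\ge\lambda_j-\lambda_{2j}\ge c_1j^{-\theta}$ for some $c_1>0$. We work on the event $\|\mathcal E\|_{\rm HS}\le c_1J^{-\theta}/2$, whose probability tends to 1 uniformly. Weyl's inequality gives

$$\tilde\lambda_J-\lambda_{2J}\ge c_1J^{-\theta}/2,\qquad \lambda_j-\tilde\lambda_J\ge c_1j^{-\theta}/2\quad(j\le J/2).$$

In particular, $\|\tilde{\mathcal C}^\dagger\|\le2J^\theta/c_1$ and $\|\mathcal C_0\tilde{\mathcal C}^\dagger\|\le2$.

Let $\Pi$ project onto the span of $\phi_1,\ldots,\phi_{2J}$, and $\tilde\Pi$ onto the span of $\tilde\phi_1,\ldots,\tilde\phi_J$. The identity $(\tilde\lambda_l-\lambda_j)\langle\tilde\phi_l,\phi_j\rangle=\langle\tilde\phi_l,\mathcal E\phi_j\rangle$ also holds for eigenvectors with eigenvalue zero. It yields

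$$\|(\mathrm{Id}-\Pi)\tilde\Pi\|_{\rm HS}\le CJ^\theta\|\mathcal E\|_{\rm HS},\qquad\|(\mathrm{Id}-\tilde\Pi)\phi_j\|\le Cj^\theta\|\mathcal E\|_{\rm HS}\quad(j\le J/2).$$

Now decompose

$$\check\Gamma-\Gamma=-\Gamma(\mathrm{Id}-\tilde\Pi)+U\Pi\tilde{\mathcal C}^\dagger+U(\mathrm{Id}-\Pi)\tilde\Pi\tilde{\mathcal C}^\dagger+\mathcal R\tilde{\mathcal C}^\dagger .$$

Since $\rho>\theta+1$, the first term has Hilbert–Schmidt norm at most

$$\Big(\sum_{j>J/2}\|\Gamma\phi_j\|^2\Big)^{1/2}+C\|\mathcal E\|_{\rm HS}\sum_{j\le J/2}j^{\theta-\rho}=O_p(J^{1/2-\rho}+n^{-1/2}).$$

The second term equals $\{\sum_{j\le2J}\lambda_j^{-1}(U\phi_j)\otimes\phi_j\}\mathcal C_0\tilde{\mathcal C}^\dagger$. Its squared norm is $O_p(n^{-1}\sum_{j\le2J}\lambda_j^{-1})=O_p(J^{\theta+1}/n)$.

The last two terms have squared norm $O_p(J^{4\theta}/n^2)$, which is smaller because $J^{3\theta}=o(n)$. Finally, both $J^{\theta+1}/n$ and $J^{1-2\rho}$ have the asserted order. ∎

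### S.1.3 Proofs of the Upper Bounds in Section 4

*Proof of Theorem 3.* Constants in Steps 1–3 depend only on $p$.

*Step 1: reduction to smooth periodic functions.* By convexity, $g_0$ and $g_0+g_k$ belong to $\mathcal K$. Write $g_0+\mathrm{id}=\nabla\varphi$ and $g_k=\nabla u_k$, where $\varphi$ and $\varphi+u_k$ are convex and Lipschitz on $D$. By (A1), the gradient of $\varphi_\sigma=\varphi+\sum_k\sigma_ku_k$ agrees Lebesgue-almost everywhere with a $D$-valued gradient of a convex function. Hence $\varphi_\sigma$ is convex and $0\le\partial_j\varphi_\sigma\le1$.

Let $\tau(x)=(\operatorname{dist}(x_j,2\mathbb Z))_{j\le p}$. Let $\chi$ be the convex piecewise linear function that vanishes on $[-1,1]$ and whose slope jumps by 2 at each odd integer. We claim that $\varphi_\sigma\circ\tau+\sum_j\chi(x_j)$ is convex on $\mathbb R^p$.

Near any point $x^*$, and up to an affine term, this function is a convex function evaluated at $|x_j-x_j^*|$ for those $j$ with $x_j^*\in\mathbb Z$, and at $x_j$ for the others. It is non-decreasing in the arguments of the first kind, because $\partial_j\varphi_\sigma\ge0$ at even $x_j^*$ and $1-\partial_j\varphi_\sigma\ge0$ at odd $x_j^*$. It is thus locally convex, and hence convex.

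Mollify $\varphi\circ\tau+\sum_j\chi(x_j)$ and the functions $u_k\circ\tau$ with the same smooth probability kernel supported in the unit ball. Call the results $\psi$ and, after subtracting their means, again $u_k$. Then:

- the $u_k$ are smooth on the torus $\mathbb T=(\mathbb R/2\mathbb Z)^p$, have mean zero, and satisfy $|\nabla u_k|\le\sqrt p$;
- every function $\psi+\sum_k\sigma_ku_k$ is convex;
- $\nabla^2\psi$ is periodic, and $|\nabla\psi|\le C$ on $[0,2]^p$.

It suffices to show that $\sum_k\|\nabla u_k\|_{L^2(\mathbb T)}^s\le C$. The first assertion then follows by shrinking the kernel and using the density bound.

*Step 2: dividing the Monge–Ampère mass among the summands.* Put $H=\mathrm{Id}+\nabla^2\psi\succeq\mathrm{Id}$. The map $\mathrm{id}+\nabla\psi$ is injective and bounded on $[0,2]^p$, so $\int_{\mathbb T}\det H\le C$.

Let $A_k=H^{-1/2}(\nabla^2u_k)H^{-1/2}$, and let $\gamma_k$ be its pointwise operator norm. Convexity for all signs gives $\sum_k|e^\top A_ke|\le|e|^2$ for every vector $e$. Hence $\gamma_k\le1$. Polarization gives $\sum_k|(A_k)_{jl}|\le1$ for all $j,l$, so that $\sum_k\gamma_k\le p^2$. Therefore

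$$m_k=\int_{\mathbb T}\gamma_k\det H\qquad\text{satisfies}\qquad\sum_km_k\le C.\tag{S.3}$$

All eigenvalues of $H$ are at least 1, so the product of any subset of them is at most $\det H$. It follows that

$$\int_{\mathbb T}\|\nabla^2u_k\|_{\rm op}\le m_k,\qquad\det(\mathrm{Id}+\gamma_kH)\le1+2^p\gamma_k\det H.\tag{S.4}$$

*Step 3: a bound for one summand.* We drop the index $k$ and show that $\|\nabla u\|_{L^2(\mathbb T)}^s\le Cm$. By (S.3), this proves the first assertion. For $p=2$ we have $s=1$, and the bound is the Sobolev inequality $\|\nabla u\|_{L^2}\le C\|\nabla^2u\|_{L^1}$.

Let $p\ge3$ and $\delta=\|u\|_\infty$, so that $\delta\le C$. Changing the sign of $u$ if necessary, assume $u(x_0)=\delta>0$. For $|y-x_0|\le\sqrt\delta$, let $x$ maximize $u(x)-|x-y|^2/2$ over $\mathbb R^p$. Then $y=x-\nabla u(x)$, and $x$ belongs to

$$E=\{u\ge\delta/2,\ \nabla^2u\preceq\mathrm{Id}\}.$$

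On the torus, the image of $E$ under $\mathrm{id}-\nabla u$ thus contains a ball of radius $\min\{\sqrt\delta,1\}$. On $E$ we have $0\preceq\mathrm{Id}-\nabla^2u\preceq\mathrm{Id}+\gamma H$. The area formula and (S.4) give

$$c\,\delta^{p/2}\le\int_E\det(\mathrm{Id}-\nabla^2u)\le|E|+2^pm .$$

Two applications of the Sobolev inequality give $\|u\|_{L^{p/(p-2)}}\le Cm$, so that $|E|\le C(m/\delta)^{p/(p-2)}$. Hence either $\delta^{p/2}\le Cm$ or $\delta^{p/2}\le C(m/\delta)^{p/(p-2)}$. The second alternative also rearranges to $\delta^{p/2}\le Cm$. Integration by parts now yields

$$\|\nabla u\|_{L^2(\mathbb T)}^2=-\int_{\mathbb T}u\operatorname{tr}(\nabla^2u)\le p\,\delta m\le Cm^{1+2/p}=Cm^{2/s}.$$

*Step 4: proof of (5).* For finitely many $k$, take finite sets $F_k\subset S_k$ and points $y_k,y_k'\in\sum_{r\in F_k}K_r$. By Lemma S1(a), the first assertion applies to $g_k=(y_k-y_k')/2$ and $g_0=\sum_k(y_k+y_k')/2$. Take suprema over all these choices. ∎

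For $p\ge3$, the bound $\omega_r\le a_r$ is too crude to give (1). The next lemma replaces it.

**Lemma S3.** *Let $h:\mathcal K\to\mathbb R$ be 1-Lipschitz, $S$ a set of lags, and $\eta>0$. There are $b_r,b_r'\ge0$ with $\omega_r(h)\le b_r+b_r'$ and*

$$\sum_{r\in S}b_r\le2\Delta(S)+\eta^{-1}\sum_{r\in S}a_r^2,\qquad\sum_{r\in S}(b_r')^2\le\eta^2 .$$

*In particular, for finite $S$,*

$$\sum_{r\in S}\omega_r(h)\le2\Delta(S)+2|S|^{1/4}\Big(\sum_{r\in S}a_r^2\Big)^{1/2}.\tag{S.5}$$

*Proof.* Composing with the metric projection onto $\mathcal K$ extends $h$ to a bounded 1-Lipschitz function on $\mathcal L^2$. Put

$$g(x)=\sup_z\inf_y\Big\{h(y)+\frac{\|z-y\|^2}{4\eta}-\frac{\|z-x\|^2}{2\eta}\Big\}.$$

Then $g$ is 1-Lipschitz and $h-\eta\le g\le h$. By the theorem of Lasry and Lions (1986), valid in any Hilbert space, $g$ is differentiable with an $\eta^{-1}$-Lipschitz gradient. Take $b_r=\omega_r(g)$ and $b_r'=\omega_r(h-g)$. Then $\sum_r(b_r')^2=\operatorname{var}\{(h-g)(X_0)\}\le\eta^2$.

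Fix $r$. Let $X'$ and $X''$ be obtained from $X_0$ by replacing $\varepsilon_{-r}$ with two independent copies. The point $X''$ is within distance $a_r$ of every point of the segment from $X'$ to $X_0$. Hence

$$|g(X_0)-g(X')-\langle\nabla g(X''),X_0-X'\rangle|\le a_r^2/\eta .$$

Moreover, $X''$ has the law of $X_0$ and is independent of $X_0-X'$. The operator $B=[\mathbb E\{\nabla g(X_0)\otimes\nabla g(X_0)\}]^{1/2}$ does not depend on $r$ and has $\|B\|_{\rm HS}\le1$. By independence,

$$\mathbb E\langle\nabla g(X''),X_0-X'\rangle^2=\mathbb E\|B(X_0-X')\|^2\le\operatorname{diam}(BK_r)^2 .$$

By (S.1), $b_r\le\operatorname{diam}(BK_r)+a_r^2/\eta$, and Lemma S1(b) gives the first bound.

For (S.5), note that $\sum_{r\in S}b_r'\le\eta|S|^{1/2}$, and minimize over $\eta$. ∎

*Proof of Theorem 4(i).* The function $h=f\circ\operatorname{Exp}$ is 1-Lipschitz on $\mathcal K$. For $p\le2$ we have $\sum_r\omega_r(h)\le\sum_ra_r\le C$ by Theorems 1 and 3, and Lemma S2(a) applies.

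Let $p\ge3$. Lags with $a_r=0$ contribute nothing. Rank the others so that $a_{(1)}\ge a_{(2)}\ge\cdots$, padding with zeros if there are only finitely many. By (5),

$$\sum_ja_{(j)}^s\le C,\qquad a_{(j)}\le Cj^{-1/s},\qquad\sum_{j\ge N}a_{(j)}^2\le CN^{-2/p}.\tag{S.6}$$

For the lags of rank greater than $n$, use the first part of Lemma S3 with $\eta=n^{-1/4-1/p}$. They contribute at most $C(1+n^{1/4-1/p})$ to the bound in Lemma S2(a).

Split the lags of rank at most $n$ into $L$ blocks $S_k$, and use (S.5) on each block. Hölder's inequality and (5) give $\sum_k\Delta(S_k)\le CL^{1-1/s}=CL^{1/2-1/p}$. Thus

$$\{n\operatorname{var}(\bar f_n)\}^{1/2}\le C\Big(n^{1/4-1/p}+L^{1/2-1/p}+\sum_kt_k\Big),\qquad t_k=|S_k|^{1/4}\Big(\sum_{r\in S_k}a_r^2\Big)^{1/2}.\tag{S.7}$$

We let $S_k$ consist of the ranks $j\le n$ with $M_k\le j<M_{k+1}$, where $M_k$ depends on the dimension.

If $p=3$, take $M_0=1$ and $M_k=2^{(7/6)^k}$ for $k\ge1$. Then $L\le C\log\log n$. For $k\ge1$, (S.6) gives $t_k\le CM_{k+1}^{1/4}M_k^{-1/3}=CM_k^{-1/24}$, which is summable. The right side of (S.7) is at most $C(\log\log n)^{1/6}$.

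If $p\ge4$, take $M_k=2^k$. Then $L\le C\log n$ and $t_k\le2^{3k/4}a_{(2^k)}$.

For $p=4$ we have $s=4/3$, and

$$\sum_kt_k^{4/3}\le\sum_k2^ka_{(2^k)}^{4/3}\le2\sum_ja_{(j)}^{4/3}\le C .$$

Hence $\sum_kt_k\le CL^{1/4}$, and the right side of (S.7) is at most $C(\log n)^{1/4}$.

For $p\ge5$ we have $t_k\le C2^{k(1/4-1/p)}$, and the right side of (S.7) is at most $Cn^{1/4-1/p}$. ∎

### S.1.4 Proofs for Section 5 and of the Lower Bounds

*Proof of Proposition 1.* Fix a nonzero $u\in C_c^\infty((0,1)^p)$ with $\|\nabla^2u\|_{\rm op}\le1/2$, and put $\kappa=\|\nabla u\|$. Choose dyadic cubes $D_m$ with volumes in $(2^{-p-1}\alpha_m^s,\ \alpha_m^s/2]$. Their total volume is at most 1. They can therefore be placed in $D$ with disjoint interiors, in order of decreasing size.

If $D_m$ has lower corner $y_m$ and side $\ell_m$, set $u_m(x)=\ell_m^2u\{(x-y_m)/\ell_m\}$. Then

$$\|\nabla u_m\|=\kappa|D_m|^{1/s}\ge c_0\alpha_m,\qquad c_0=\kappa\,2^{-(p+1)/s}.$$

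Let $e_m=\nabla u_m/\|\nabla u_m\|$. Each $g\in\mathcal B$ equals $\nabla\sum_mt_mu_m$ with $|t_m|\le1$. It is a $\frac12$-Lipschitz gradient field on $\mathbb R^p$ that vanishes outside $D$.

Hence $\mathbf t=\mathrm{id}+g$ is the gradient of a $\frac12$-strongly convex function $\varphi$. It is a bijection of $\mathbb R^p$ that changes distances by factors in $[1/2,3/2]$ and fixes the complement of $D$. It therefore maps $D$ onto $D$. This proves that $g\in\mathcal K$ and gives the density bounds.

Let $\mathbf t'=\mathrm{id}+g'$. Choose uniform vectors $U$ and $U'$ such that $(\mathbf t(U),\mathbf t'(U'))$ is an optimal coupling, with cost $W^2$. Strong convexity and $\mathbb E\varphi(U)=\mathbb E\varphi(U')$ give $\mathbb E\langle\mathbf t(U),U-U'\rangle\ge\frac14\mathbb E|U-U'|^2$. Adding the same inequality for $\mathbf t'$ yields

$$\mathbb E\langle\mathbf t(U)-\mathbf t'(U'),U-U'\rangle\ge\tfrac12\mathbb E|U-U'|^2 .$$

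So $(\mathbb E|U-U'|^2)^{1/2}\le2W$, and $\|g-g'\|\le W+\frac32\cdot2W=4W$. ∎

*Proof of Proposition 2.* The representation $X_i=\sum_r\Gamma^r\varepsilon_{i-r}$ holds on the range of each $\Lambda_k$. These ranges are orthogonal and $X_i$ is bounded, so the series converges in mean square. Condition (A2) holds because $X_i\in\mathcal B$.

On the range of $\Lambda_k$ we have $\Gamma^{N_k}=0$. For $p\ge4$, clearly $\|\Gamma\|\le1$. For $p=3$, the bound $\|\Gamma\|\le\sqrt2$ follows from

$$\Big(\sum_{r<N-1}z_r\Big)^2+\sum_{r<N-1}z_r^2\le2\Big(\sum_{r<N}z_r\Big)^2+2\sum_{r<N}z_r^2 .$$

*The Lipschitz property.* Consider two sign sequences whose values of $X_0$ are at distance $c_0\delta$. Let $Z_k$ and $Z_k'$ be their moving sums. Let $d_k$ be the absolute difference of their $k$th terms in (6), so that

$$d_k\le\eta_k\min\{2,\ |Z_k-Z_k'|/\sqrt{N_k}\}.$$

Suppose $p\ge4$, and let the sequences differ at $j_k$ of the first $N_k$ lags. Then $|Z_k-Z_k'|\le2j_k$ and $\delta^2\ge4j_k\eta_k^2/\sqrt{N_k}$. Hence $d_k\le\min\{2\eta_k,\ \delta^2/(2\eta_k)\}$. Since $\eta_{k+1}\le\eta_k/\sqrt2$, summing separately over $\eta_k\le\delta$ and $\eta_k>\delta$ gives $\sum_kd_k\le C\delta$.

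Suppose $p=3$. The coordinate along $e_k$ shows that $d_k\le\beta_k|Z_k-Z_k'|/N_k\le\delta$. If all moving sums agree, then $\sum_kd_k=0$. Otherwise let $k$ be the first index with $Z_k\ne Z_k'$. Then $\delta\ge2\beta_k/N_k\ge2\eta_{k+1}$, where $\eta_l=0$ for $l\notin I$. Since $\eta_{l+1}\le\eta_l/2$ for $l\in I$,

$$\sum_ld_l\le\delta+2\sum_{l>k}\eta_l\le\delta+4\eta_{k+1}\le3\delta .$$

In both cases $F$ is $C$-Lipschitz on the set of possible values of $X_0$. By Proposition 1, the function $f(\operatorname{Exp}x)=cF(x)$ is well defined and 1-Lipschitz for $d_W$ on the image of this set, if $c$ is small enough. McShane's extension theorem extends it to $\mathcal W$.

*The variance.* For $0\le i-j<N_k$,

$$\mathbb E\{\xi_j\sin(Z_{k,i}/\sqrt{N_k})\}=\sin(N_k^{-1/2})\cos^{N_k-1}(N_k^{-1/2})\ge\frac1{4\sqrt{N_k}},$$

and the expectation is zero for all other $i$. Hence, for $1\le j\le n/2$,

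$$\mathbb E\Big\{\xi_j\sum_{i=1}^nF(X_i)\Big\}\ge\frac14\sum_{k\in I,\ N_k\le n/2}\eta_k\sqrt{N_k}.$$

We have $\eta_k\sqrt{N_k}=\beta_kN_k^{\max\{1/4-1/p,\,0\}}$. Bessel's inequality for the centered orthonormal variables $\xi_j$ now gives (7). ∎

*Proof of Theorem 4(ii).* For $p\le2$, take $\mu_\oplus$ uniform, $\Gamma=0$ and $\varepsilon_i=\xi_i\nabla u$, with a bump $u$ as in the proof of Proposition 1. Let $f=d_W(\cdot,\operatorname{Exp}\nabla u)$. The variables $f(\mu_i)$ are i.i.d. and nondegenerate, so $\operatorname{var}(\bar f_n)=c/n$.

For $p\ge3$, let $L$ be the largest $k$ with $N_k\le n/2$.

If $p\in\{3,4\}$, take $I=\{1,\ldots,L\}$ and $\beta_k=L^{-1/s}$. The right side of (7) equals $cL^{1-2/p}/n$. Here $L$ has order $\log\log n$ for $p=3$ and order $\log n$ for $p=4$.

If $p\ge5$, take $I=\{L\}$ and $\beta_L=1$. Since $N_L>n/8$, the right side of (7) is at least $cn^{-1/2-2/p}$. ∎

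*Proof of Corollary 2.* For $p\le2$, apply Theorem 4(i). For $p\ge3$ we have $s>1$, so we may take $I=\{1,2,\ldots\}$ and $\beta_k=c/k$. The sum in (7) then diverges as $n\to\infty$. For $p\ge5$, its last term alone is at least $cn^{1/4-1/p}/\log n$. ∎

## References

Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.* 44, 375–417.

Chen, Y., Lin, Z. and Müller, H.-G. (2023). Wasserstein regression. *J. Amer. Statist. Assoc.* 118, 869–882. arXiv:2006.09660.

Ghodrati, L. and Panaretos, V. M. (2024). On distributional autoregression and iterated transportation. *J. Time Series Anal.* 45. arXiv:2303.09469.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* 35, 70–91.

Hannan, E. J. (1973). Central limit theorems for time series regression. *Z. Wahrsch. Verw. Gebiete* 26, 157–170.

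Hütter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49, 1166–1194.

Imaizumi, M. and Kato, K. (2018). PCA-based estimation for functional linear regression with functional responses. *J. Multivariate Anal.* 163, 15–36.

Lasry, J.-M. and Lions, P.-L. (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.* 55, 257–266.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52, 966–998.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Pełczyński, A. (1967). A characterization of Hilbert–Schmidt operators. *Studia Math.* 28, 355–360.

Rio, E. (2000). Inégalités de Hoeffding pour les fonctions lipschitziennes de suites dépendantes. *C. R. Acad. Sci. Paris Sér. I* 330, 905–908.

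Savin, O. (2007). Small perturbation solutions for elliptic equations. *Comm. Partial Differential Equations* 32, 557–578.

Seo, W.-K., Xu, J. and Shang, H. L. (2026). Quantifying long-range dependence in object-valued time series. arXiv:2609.24153.

Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.

Zhang, C., Kokoszka, P. and Petersen, A. (2022). Wasserstein autoregressive models for density time series. *J. Time Series Anal.* 43, 30–52.

Zhu, C. and Müller, H.-G. (2023). Autoregressive optimal transport models. *J. R. Stat. Soc. Ser. B* 85, 1012–1033.
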